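\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\renewcommand{\phi}{\varphi}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dist}{\operatorname{dist}}

\title{An accelerating depletion front in the spatial AK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal paths of the spatial AK model on the circle under the pointwise constraint that capital be non-negative. Technology is constant, the population density is analytic, and the diffusion coefficient $\sigma$ tends to zero. Suppose that initial capital is strictly positive, continuous and piecewise analytic, with at least one kink. We prove that optimal capital first vanishes at a time of order $\log(1/\sigma)$. On an arc at distance $d>0$ from the kinks, it first vanishes at a time asymptotic to $\sqrt{\pi d}\,(8/(\delta^3\sigma))^{1/4}$, where $\delta>0$ is the autarkic propensity to consume. In this limit, depletion therefore spreads with constant acceleration. We also show that, inside an arc where positive Lipschitz data are analytic, a change of initial capital outside the arc, at distance $d$, affects optimal consumption by at most $\exp(-(1+o(1))\sqrt{\pi d}\,(\delta/(2\sigma))^{1/4})$. This rate is attained.
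\end{abstract}

\noindent\textbf{AMS}: 49K20, 93C20, 35B25, 91B62

\section{Introduction}

The explicit solutions of spatial growth theory are obtained by replacing the positivity of capital at each location with the positivity of one aggregate, see \cite{BCF,BFFG,CFG} and the survey \cite{FFFG}. When the resulting path leaves the positive cone, it no longer tells us what the planner does. One would then like to know where and when capital runs out, and on which part of the capital distribution optimal consumption depends.

We address both questions for the model of \cite{BCF,BFFG} with constant technology $A$. Capital on $S^1=\RR/\mathbb Z$ evolves according to
\begin{equation}\label{eq:state}
\frac{\partial K}{\partial t}=\sigma\frac{\partial^2K}{\partial\theta^2}+AK-\eta(\theta)C,\qquad K(0,\cdot)=K_0,
\end{equation}
and the planner solves
\begin{equation}\tag{P}\label{eq:P}
\text{maximize }\int_0^\infty e^{-\rho t}\int_{S^1}\frac{C^{1-\gamma}}{1-\gamma}\,\eta^q\,d\theta\,dt\quad\text{subject to \eqref{eq:state}, }C\ge0,\ K\ge0.
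\end{equation}
We assume that $\delta:=(\rho-(1-\gamma)A)/\gamma$ is positive. The auxiliary problem, in which only $\int K\ge0$ is required, has the optimal rule
\begin{equation}\label{eq:aux}
C^*(t,\theta)=\delta\,\eta(\theta)^{\frac{q-1}{\gamma}}\,\frac{\int_{S^1}K(t,\xi)\,d\xi}{\int_{S^1}\eta(\xi)^{\frac{q+\gamma-1}{\gamma}}\,d\xi}.
\end{equation}
Under this rule all units of capital count equally, however far away they are.

Calvia, Federico and Gozzi \cite{CFG} give conditions under which \eqref{eq:aux} solves \eqref{eq:P} for data near the steady state. On finite networks the analogous rule can be admissible for all data \cite{CGL}. Ricci \cite{Ricci} proved that this never happens on the circle. He suggested that the true policy must depend on local capital, asked for the optimal strategy in a case where \eqref{eq:aux} fails, and proposed to study strictly positive data by letting $\sigma\to0$. More recently, Boucekkine, Camacho and Ruan \cite{BCR} derived necessary conditions for the constrained problem, along with uniqueness and non-existence results for optimal paths with positive capital. To our knowledge, no earlier result gives the times at which the optimal capital of \eqref{eq:P} vanishes in different regions, or the spatial range of the optimal policy.

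We determine both as $\sigma\to0$, for analytic $\eta$ and every $\gamma\ne1$. Let $K_0>0$ be continuous and piecewise analytic, with a non-empty set $\Sigma$ of kinks. Such data are dense in the strictly positive cone of $C(S^1)$, and they include all positive non-constant piecewise linear profiles. Let $\tau_\sigma(I)$ be the first time at which optimal capital vanishes somewhere on the arc $I$. Theorem \ref{thm:time} states that
\[
\tau_\sigma(S^1)\sim\frac m\delta\log\frac1\sigma,\qquad
\sigma^{1/4}\tau_\sigma(I)\longrightarrow\Big(\frac8{\delta^3}\Big)^{1/4}\sqrt{\pi\dist(I,\Sigma)},
\]
where $m$ is the order of the lowest derivative of $K_0$ that jumps. Each kink thus emits a uniformly accelerated front of depletion. The front covers the circle in a time of order $\sigma^{-1/4}$, whereas diffusion needs a time of order $\sigma^{-1}$. Its law does not depend on the size of the kink or on the wealth of the regions that it crosses.

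Theorem \ref{thm:range} concerns two positive Lipschitz data that coincide, and are analytic, on an arc. At distance $d$ from the ends of the arc, and at any fixed time, their optimal consumptions differ by at most
\[
\exp\Big(-(1+o(1))\sqrt{\pi d}\,\Big(\frac{\delta}{2\sigma}\Big)^{1/4}\Big),
\]
and the constant in the exponent is sharp. This lies between \eqref{eq:aux}, which has no decay, and the exponential decay of sensitivities known for several classes of uniformly stabilizable control problems \cite{BPD,GSW,GS}.

The proofs borrow several ideas. Measure-valued multipliers are standard for parabolic state constraints \cite{Casas}. Pairing a difference of prices with a difference of stocks is a classical device of turnpike theory \cite{CS}. That diffusion and discounting can destabilize spatial modes of an optimal path was observed by Brock and Xepapadeas \cite{BX}. We also use exponential weights in the manner of Agmon \cite{Agmon}, a blow-up argument closed by a Liouville theorem as in \cite{GiSp}, and an analytic iteration in the manner of Neishtadt \cite{Nei}. Two ingredients are new. The first is an inequality that localizes the value of capital without any information on the set $\{K=0\}$ (Lemma \ref{lem:weights}). The second is the fact that, after rescaling, the state constraint becomes a Dirichlet condition for a Laplace equation in time and space (Proposition \ref{prop:blow}).

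Section \ref{sec:problem} contains the optimality conditions and the estimates that are uniform in $\sigma$. In Section \ref{sec:front} we analyze the small diffusion limit and prove the two theorems. Section \ref{sec:conclusions} lists what remains open.

\section{The Optimal Control Problem}\label{sec:problem}

\subsection{Preliminaries}

The following is assumed throughout.

\medskip\noindent
Hypothesis $(\mathbf H)$: $A$ is constant, $\gamma\in(0,\infty)\setminus\{1\}$ and $\delta>0$. The function $\eta$ is strictly positive and real analytic. Initial data are strictly positive and Lipschitz. None of these depends on $\sigma$.
\medskip

Arcs have positive length. We call $K_0$ \emph{piecewise analytic} if it is continuous and $S^1$ is a finite union of closed arcs, on each of which $K_0$ agrees with a function analytic near that arc. A \emph{kink} is a point where $K_0$ is not analytic. Its \emph{order} is the least $m\ge1$ for which the one-sided $m$-th derivatives differ. Controls are non-negative and locally integrable, and \eqref{eq:state} is understood in the mild sense. The optimal control will be bounded on bounded time intervals, so it is also optimal in the $L^2$ setting of \cite{Ricci}.

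Set
\[
\ep=\sqrt{2\sigma/\delta},\quad \alpha=1/\gamma,\quad n=\eta^{\frac{q+\gamma-1}{\gamma}},\quad x=\theta/\ep,\quad k=e^{-At}K,\quad c=\tfrac2\delta e^{-At}\eta C,
\]
and take $\delta t/2$ as the new time. It is again called $t$; statements about $K$ and $C$ always use the original time. Functions on $S^1$ are evaluated at $\ep x$, and functions on $\TT=\RR/\ep^{-1}\mathbb Z$ are regarded as periodic on $\RR$. Problem \eqref{eq:P} becomes
\[
\text{maximize }J(c)=\int_0^\infty\!\!\int_\TT(2ne^{-2t})^\gamma\frac{c^{1-\gamma}}{1-\gamma}\quad\text{subject to }k_t=k_{xx}-c,\ \ k(0)=K_0,\ \ c,k\ge0 .
\]

We write $P_t$ for the heat semigroup. Spatial integrals with no domain are over $\RR$. The symbol $\lesssim$ allows a constant independent of $\ep$, and $N$ denotes an exponent of the same kind, which may grow from line to line. Limits are taken along sequences $\ep\to0$, and subsequences are not relabelled.

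A \emph{$\lambda$-weight} is a positive integrable $\phi\in C^2(\RR)$ with $|\phi'|^2\le\lambda\phi^2$ and $|\phi''|\le\lambda\phi$. Its periodization satisfies the same inequalities. For example,
\begin{equation}\label{eq:phi}
\phi(x)=\exp\big(-B\sqrt{1+(x-x_0)^2/R^2}\big)
\end{equation}
is a $\lambda$-weight with $\lambda=(B^2+B)/R^2$.

Suppose that $z$ and $z_x$ are continuous, $z_t-z_{xx}$ is locally bounded, $Z\in L^1_{loc}$, and $Z_t+Z_{xx}$ is a Radon measure. Mollifying $z$ shows that, in distributions,
\begin{equation}\label{eq:product}
(zZ)_t+(zZ)_{xx}-2(z_xZ)_x=(z_t-z_{xx})Z+z(Z_t+Z_{xx}).
\end{equation}
We call a periodic $Z\ge0$ in $L^1_{loc}$ a \emph{supersolution} if $\mu_Z:=-(Z_t+Z_{xx})\ge0$ for $t>0$. If $c$ is admissible and locally bounded, \eqref{eq:product} gives
\begin{equation}\label{eq:budget}
\int_\TT kZ(t_1)\ge\int_{t_1}^\infty\!\!\int_\TT cZ+\int_{t_1}^\infty\!\!\int_\TT k\,d\mu_Z\qquad\text{for a.e. }t_1>0 .
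\end{equation}

\subsection{The planner control problem}

\begin{lem}\label{lem:opt}
There is a unique optimal control $c$. It is positive a.e.\ and bounded on bounded time intervals. The price $p:=(2ne^{-2t}/c)^\gamma$ is a supersolution, and $\mu:=\mu_p$ is carried by $\{k=0\}$. Moreover, almost everywhere,
\begin{gather}
P_r\,p(t+r)\le p(t)\quad(r>0),\qquad p(t,x)^{-\alpha}\lesssim\int_{t+1}^{t+2}\!\!\int_{x-1}^{x+1}p^{-\alpha},\label{eq:super}\\
\int_\TT kp(t_1)=\int_{t_1}^\infty\!\!\int_\TT cp.\label{eq:slack}
\end{gather}
\end{lem}

\begin{proof}
Admissible controls satisfy $\iint c\le\int_\TT K_0$, and $2e^{-2t}\min K_0$ is admissible with finite utility. By Koml\'os' theorem \cite{Kom}, a bounded sequence in $L^1$ has a subsequence whose Ces\`aro means converge a.e. Apply this to a maximizing sequence. Fatou's lemma preserves the constraint $\int_0^tP_{t-r}c(r)\,dr\le P_tK_0$. The concave functional $J$ is upper semicontinuous along the means. For $\gamma>1$ this is again Fatou's lemma. For $\gamma<1$ it follows from uniform integrability, given by H\"older's inequality. So a maximizer exists, its value is finite, and it is unique by strict concavity.

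If $c'$ is admissible and $0<\nu<1$, then
\[
J((1-\nu)c+\nu c')-J((1-\nu)c)\le\big(1-(1-\nu)^{1-\gamma}\big)J(c).
\]
The integrand on the left is non-negative. Dividing by $\nu$ and using Fatou's lemma, we obtain
\begin{equation}\label{eq:var}
\iint pc'\le(1-\gamma)J(c)=\iint pc<\infty .
\end{equation}
The choice $c'=2e^{-2t}\min K_0$ shows that $e^{-2t}p$ is integrable, so $c>0$ a.e.

Next, let $c_1$ be the restriction of $c$ to a measurable set. The control $c'(t)=c(t)-c_1(t)+P_rc_1(t-r)\mathbf 1_{t>r}$ is admissible, so \eqref{eq:var} gives $\iint c_1\,(P_rp(\cdot+r)-p)\le0$. This proves the first inequality in \eqref{eq:super}, and letting $r\to0$ gives $\mu\ge0$. Averaging over $r\in[1,2]$ and applying Jensen's inequality gives the second one. Hence $c$ is bounded on bounded time intervals.

Finally, let $\zeta(t)$ increase smoothly from $\zeta(0)=0$ to $1$. The control $(1-\zeta)c+\zeta'k$ is admissible, with capital $(1-\zeta)k$. Thus $\iint\zeta'kp\le\iint\zeta cp$, which gives ``$\le$'' in \eqref{eq:slack}. Comparison with \eqref{eq:budget} yields equality and $k\mu=0$.
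\end{proof}

From now on $(k,c,p)$ is optimal, and $(K_\sigma,C_\sigma)$ is the optimal pair in the original variables. Capital is continuous. On $\{k>0\}$ the price solves the backward heat equation, so it has a smooth version there, up to $t=0$. We always use this version. Define
\[
\Phi(r)=\frac{r^{-\alpha}+\alpha r}{1+\alpha}-1,\qquad r>0.
\]
This function is comparable to $(r-1)(1-r^{-\alpha})$.

\begin{lem}\label{lem:weights}
Fix a smooth $\kappa>0$ on $S^1$ and put $w=(n/\kappa)^\gamma$. There are $\lambda_0,c_0,C_0>0$ such that the following holds. Let $\phi$ be a $\lambda$-weight with $\ep^2\le\lambda\le\lambda_0$, and let $\Lambda=C_0\lambda$. Then, for a.e.\ $t_1>0$,
\begin{gather}
\int\phi\,kp^{1+\alpha}(t_1)\lesssim e^{-2t_1}\int\phi\,p(t_1),\label{eq:star}\\
e^{-\lambda t_1}\int\phi\,p(t_1)+\int_0^\infty\!\!\int e^{-\lambda t}\phi\,c\lesssim\int\phi,\label{eq:crude}\\
\int\phi\,(k-\kappa e^{-2t_1})(w-p)(t_1)\ge c_0\int_{t_1}^\infty\!\!\int\phi\,e^{-2t-\Lambda(t-t_1)}\Phi\Big(\frac pw\Big)-O\Big(\lambda e^{(\lambda-2)t_1}\!\int\phi\Big).\label{eq:tail}
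\end{gather}
The constants do not depend on $\ep$, $\lambda$, $\phi$ or $t_1$.
\end{lem}

\begin{proof}
We periodize $\phi$ and integrate over $\TT$. Let $Z>0$ be a smooth supersolution and let $\beta>0$. By \eqref{eq:super}, $\min(p,\beta Z)$ is a supersolution. Subtracting the corresponding inequality \eqref{eq:budget} from \eqref{eq:slack} gives
\[
\int k\,(p-\beta Z)_+(t_1)\le\int_{t_1}^\infty\!\!\int c\,(p-\beta Z)_+ .
\]
We integrate against $\beta^{\alpha-1}d\beta$ and find
\[
\int kp^{1+\alpha}Z^{-\alpha}(t_1)\le\int_{t_1}^\infty\!\!\int cp^{1+\alpha}Z^{-\alpha}.
\]
Choose $C_0$ so large that $w(\phi e^{\Lambda t})^{-1/\alpha}$ and $\phi we^{-\Lambda t}$ are supersolutions and $|(\phi\kappa)''|\le\Lambda\phi\kappa$. Then choose $\lambda_0$ so that $\Lambda\le1/2$. Write $r=p/w$, so that $c=2e^{-2t}\kappa r^{-\alpha}$. Put $\Pi(t)=\int\phi\kappa p(t)$; since $\mu\ge0$, the function $e^{-\Lambda t}\Pi(t)$ is non-increasing. Taking for $Z$ the first of the two supersolutions, we get
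\begin{equation}\label{eq:star2}
\int\phi wk\,r^{1+\alpha}(t_1)\le\int_{t_1}^\infty2e^{-2t+\Lambda(t-t_1)}\Pi(t)\,dt\le2e^{-2t_1}\Pi(t_1).
\end{equation}
This proves \eqref{eq:star}. For small $t_1$ we have $k\ge\frac12\min K_0$, so \eqref{eq:star} and H\"older's inequality give $\int\phi p(t_1)\lesssim\int\phi$. As $e^{-\lambda t}\int\phi p(t)$ is non-increasing, the bound on $p$ in \eqref{eq:crude} follows. The bound on $c$ is \eqref{eq:budget} with $Z=\phi e^{-\lambda t}$.

Let $d\mathfrak m=2e^{-2t-\Lambda(t-t_1)}\phi w\kappa\,dx\,dt$ on $\{t>t_1\}$. Then
\begin{align*}
\int\phi wk\,r^{1+\alpha}(t_1)&\le\int r\,d\mathfrak m+2\Lambda e^{-2t_1}\Pi(t_1),&
\int\phi wk(t_1)&\ge\int r^{-\alpha}d\mathfrak m,\\
e^{-2t_1}\int\phi w\kappa&\le\int d\mathfrak m+\Lambda e^{-2t_1}\int\phi w\kappa,&
e^{-2t_1}\Pi(t_1)&\ge\int r\,d\mathfrak m .
\end{align*}
Here we used \eqref{eq:star2}, the monotonicity of $e^{-\Lambda t}\Pi$, and \eqref{eq:budget} with $Z=\phi we^{-\Lambda t}$. The left side of \eqref{eq:tail} equals
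\[
\int\phi wk(1-r)+e^{-2t_1}\int\phi w\kappa(r-1).
\]
By convexity, $1-r\ge(1-r^{1+\alpha})/(1+\alpha)$. The four inequalities and \eqref{eq:crude} therefore bound this expression from below by $\int\Phi(r)\,d\mathfrak m$, up to the stated error.
\end{proof}

\subsection{The autarkic limit}

\begin{prop}\label{prop:autarky}
Let $\kappa,w$ be as in Lemma \ref{lem:weights}, and let $x_0=x_0(\ep)$ satisfy $(K_0-\kappa)(\ep x_0)\to0$. Then
\begin{equation}\label{eq:local}
\int_0^L\!\!\int_{x_0-L}^{x_0+L}\Phi(p/w)\longrightarrow0\qquad\text{for every }L>0 .
\end{equation}
Consequently $K_\sigma\to K_0e^{(A-\delta)t}$ and $\eta C_\sigma\to\delta K_0e^{(A-\delta)t}$ as $\sigma\to0$, uniformly on $[0,L]\times S^1$.
\end{prop}

\begin{proof}
Use \eqref{eq:tail} with the weight \eqref{eq:phi}, $B=1$ and $R$ large, and let $t_1\to0$. By \eqref{eq:crude} for the weight $\phi^{1/2}$, the left side is $\lesssim R\sup(\phi^{1/2}|K_0-\kappa|)$, which tends to zero with $\ep$. The error term is $O(1/R)$. Letting $\ep\to0$ and then $R\to\infty$ proves \eqref{eq:local}.

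For the last statement it suffices to work near points with $\ep x_0\to\theta_0$. Take $\kappa\equiv K_0(\theta_0)$. By \eqref{eq:super} and \eqref{eq:crude}, $c\lesssim1$ for bounded times. So \eqref{eq:local} and Duhamel's formula give $k(t,x_0+\cdot)\to\kappa e^{-2t}$ locally uniformly. Hence, on any bounded set, $p(t,x_0+\cdot)-w(\theta_0)$ eventually solves the backward heat equation. It tends to zero in $L^1_{loc}$, and therefore locally uniformly.
\end{proof}

\begin{rem}
If \eqref{eq:aux} is admissible then it is optimal, and at $t=0$ it does not depend on $\sigma$. So it is inadmissible for all small $\sigma$ unless $K_0$ is proportional to $n$. This confirms the behavior conjectured in the last section of \cite{Ricci}, in the setting $(\mathbf H)$.
\end{rem}

\section{Depletion from the strictly positive cone}\label{sec:front}

\subsection{General strategy}

We compare the optimal path with an approximate solution of the unconstrained optimality system. Fix $\kappa$ and $w$ as above. A \emph{reference path} is a pair $(\bar k,\bar p)$ of continuous periodic functions on $[0,S]\times\RR$, where $S$ is a positive constant times $\ep^{-2/3}$, with two properties. First, $\bar k(0)$ is Lipschitz uniformly in $\ep$. Second, with
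\[
\bar c=2ne^{-2t}\bar p^{-\alpha},\qquad F=-e^t(\bar k_t-\bar k_{xx}+\bar c),\qquad G=-e^{-t}(\bar p_t+\bar p_{xx}),
\]
we have
\begin{equation}\label{eq:ref}
\sup\Big[(1+t)\big(|e^{2t}\bar k-\kappa|+|\bar p-w|\big)+e^t|F|+e^t|G|\Big]\longrightarrow0 .
\end{equation}
Put
\[
u=e^t(k-\bar k),\qquad v=e^{-t}(p-\bar p),\qquad f=e^t(\bar c-c),\qquad D=fv,\qquad H=\partial_x^2+1 .
\]
Then
\begin{equation}\label{eq:uv}
u_t=Hu+f+F,\qquad v_t=-Hv+G-e^{-t}\mu .
\end{equation}
The function $D$ is comparable to $e^{-2t}\Phi(p/\bar p)$, and
\begin{equation}\label{eq:elem}
|f|+|v|\lesssim D^{1/2}+e^tD,\qquad f=\Big(\frac{2\alpha\kappa}{w}+o(1)\Big)v+O(e^tD).
\end{equation}
The first bound follows by treating separately the cases $p/\bar p\in[1/2,2]$ and $p/\bar p\notin[1/2,2]$. The second comes from the identity $1-r^{-\alpha}=\alpha(r-1)-(1+\alpha)\Phi(r)$.

The following heuristic guides the proof. As long as the constraint is slack, $u_{tt}\approx H^2u$, and the only neutral frequencies are $\pm1$. The envelope $a$ of these frequencies solves $a_{tt}+4a_{xx}\approx0$. An amplitude $e^{-T}$ exhausts capital at time $T$, and we will see that this imposes $a=0$ at $t=T$. The lowest mode in the strip $0<t<T$ decays in $x$ at rate $\pi/(2T)$. So one expects $T'(x)=\pi/(2T)$, that is, $T^2=\pi x$.

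To make this precise, define the \emph{horizon} $\cT(x)$ as the largest $T\in[0,S/2]$ such that
\[
E(x,T):=\int_0^{2T}\!\!\int_{x-T}^{x+T}D\le e^{-2T}.
\]
It is continuous in $x$, because $E$ is continuous and non-decreasing in $T$.

Consider a sequence of pairs $(x_0,T)$, indexed by $\ep\to0$, with $T\to\infty$ and $T=O(\ep^{-1/2})$. Write $\varpi(x)=e^{|x-x_0|/T}$. We call the sequence \emph{regular} if, for some constant $B_0$,
\begin{itemize}
\item[(R1)] $\cT(x)\ge T-B_0(1+|x-x_0|/T)$ for all $x\in\RR$;
\item[(R2)] $u(0,x)=0$ for $|x-x_0|\le T^2/B_0$;
\item[(R3)] $Q:=e^{2T}\int_0^{2T}\!\int\varpi^{-B_0}(F^2+T^2G^2)$ is bounded.
\end{itemize}
A regular sequence is \emph{free} if $Q\to0$.

We also need some Fourier multipliers. Our convention is $\hat z(\xi)=\int e^{-i\xi x}z$. Let $h(\xi)=1-\xi^2$ and $\chi(z)=\pi^{-1/2}\int_{-\infty}^ze^{-r^2}dr$, so that $\chi$ is entire and $\chi(z)+\chi(-z)=1$. Set
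\[
M^\pm_t(\xi)=\chi(\pm Th)\,e^{\mp th},\qquad 0\le t\le2T .
\]
Fix $\beta>0$ and let $T$ be large. On the strip $|\Im\xi|\le\beta/T$ one has $|\Im Th|\le3\beta+\frac12|\Re Th|$. Also $|\chi(z)|\le e^{(\Im z)^2-(\Re z)^2}$ for $\Re z\le0$. Hence $\chi(\pm Th)$ is bounded on the strip, and it is $\lesssim e^{-(\Re Th)^2/2}$ where $\pm\Re h\le0$. It follows that
\begin{equation}\label{eq:mult}
|M_t^\pm|\lesssim e^{-t|\Re h|},\qquad|hM_t^+|\lesssim1,\qquad|h|\lesssim|\Re h|+T^{-1}\qquad\text{for }|\Im\xi|\le\beta/T .
\end{equation}

\subsection{The limit problem}

Given a regular sequence, write $t=Ts$ and $x=x_0+Ty$, and let $\ell=(2\alpha\kappa/w)(\ep x_0)$. Define
\[
(a^\ep,\ b^\ep,\ v^\ep,\ F^\ep,\ G^\ep)(s,y)=e^{T-i(x-x_0)}\,(u,\ Tf,\ \ell Tv,\ TF,\ \ell T^2G)(t,x).
\]
Let $\|\cdot\|_y$ be the norm of $L^2((0,1)\times(y-\frac12,y+\frac12))$.

\begin{prop}\label{prop:blow}
Let $(x_0,T)$ be regular.
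\begin{enumerate}
\item[(a)] For each $\nu>0$ there is $\nu'>0$ such that, for small $\ep$, $k>0$ whenever $t\le(1-\nu)T$ and $|x-x_0|\le\nu'T^2$.
\item[(b)] For large $B$, along a subsequence, $(a^\ep,b^\ep,F^\ep,G^\ep)$ converges weakly in $L^2((0,1)\times\RR,e^{-B|y|})$. The limit $(a,b,F_\infty,G_\infty)$ satisfies
\begin{equation}\label{eq:limit}
a_s=2ia_y+b+F_\infty,\qquad b_s=-2ib_y+G_\infty,\qquad a|_{s=0}=a|_{s=1}=0 .
\end{equation}
Moreover $\|b\|_y\lesssim\limsup e^{T-\cT(x_0+Ty)}$, uniformly in $y$, and $v^\ep-b^\ep\to0$ in $L^1((0,\frac12)\times\RR,e^{-B|y|})$.
\item[(c)] If the sequence is free and $T=\cT(x_0)$, then $a\ne0$.
\end{enumerate}
\end{prop}

\begin{proof}
We translate so that $x_0=0$. Let $\phi$ be the weight \eqref{eq:phi} with $R=T$. Every estimate involving $\phi$ holds for each sufficiently large fixed $B$. Fix $L\ge1$.

\emph{Step 1: pointwise bounds.} We claim that
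\begin{equation}\label{eq:energy}
\int_0^{6T/5}\!\!\int_{x-T/2}^{x+T/2}D\lesssim e^{-2T}\varpi(x)^N\qquad(x\in\RR).
\end{equation}
If the right side of (R1) is at least $3T/5$, this follows from the definition of $\cT$. Otherwise $|x|\gtrsim T^2$, so the right side of \eqref{eq:energy} exceeds $T$ for large $N$. The left side is $O(T)$ by \eqref{eq:crude}, since $D\lesssim c+e^{-2t}(1+p)$. This proves the claim.

Next we show that
\begin{equation}\label{eq:point}
p^{-1}+e^{2t}\big(k+|k_x|+|\bar k_x|\big)\lesssim\varpi^N\qquad(0<t\le T+L).
\end{equation}
We have $p+p^{-\alpha}\lesssim1+e^{2t}D$, so the bound on $p^{-1}$ follows from \eqref{eq:super} and \eqref{eq:energy}. For $t\le2$ we use $k\le\max K_0$. For $t>2$, integrate \eqref{eq:star} over $t_1\in[t-2,t-1]$, with a weight of fixed width centered at $x$. With \eqref{eq:energy} and the bound on $p^{-1}$, this gives
\[
\int_{t-2}^{t-1}\!\!\int_{x-1}^{x+1}k\lesssim e^{-2t}\varpi(x)^N .
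\]
Averaging the inequality $k(t)\le P_{t-t_1}k(t_1)$ over $t_1$ bounds $k$. The gradient bounds follow from Duhamel's formula on $[(t-1)_+,t]$, because the initial data are Lipschitz. By \eqref{eq:point} and the mean value theorem, $|f|\lesssim\varpi^N|v|$. Hence $f^2\lesssim\varpi^ND$.

\emph{Step 2: bounds on $u$, and part (a).} By Step 1 and (R3), $\int_0^{T+L}\!\int\phi(f^2+F^2)\lesssim e^{-2T}$. Put $T'=T+L$. We solve the first equation of \eqref{eq:uv} for each Fourier mode, forwards from $0$ and backwards from $T'$. Combining the two formulas gives
\[
u(t)=M^-_tu(0)+\int_0^tM^-_{t-r}(f+F)(r)\,dr+M^+_{T'-t}u(T')-\int_t^{T'}M^+_{r-t}(f+F)(r)\,dr .
\]
For $t>0$ the operators $M^\pm_t$ are convolutions with exponentially decaying kernels. By \eqref{eq:mult} and Plancherel's theorem, they are uniformly bounded on $L^2(e^{\pm Bx/T}dx)$. Splitting a function at $x=0$ shows that they are uniformly bounded on $L^2(\phi\,dx)$. Now $\int\phi u(0)^2=o(e^{-2T})$ by (R2), and $\int\phi u(T')^2\lesssim Te^{-2T}$ by \eqref{eq:point}. Therefore
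\begin{equation}\label{eq:u}
\sup_{t\le T+L}\int\phi u(t)^2\lesssim Te^{-2T},\qquad\int_0^{T+1}\!\!\int\phi u_x^2\lesssim\int_0^{T+1}\!\!\int\phi u^2+e^{-2T}.
\end{equation}
The second inequality comes from testing the equation for $u$ with $\phi u$.

The function $e^tu$ and its $x$-derivative are $\lesssim\varpi^N$. Interpolating with \eqref{eq:u} gives $|e^tu|^3\lesssim Te^{2t-2T}\varpi^N$. Since $e^{2t}k=\kappa+o(1)+e^tu$, part (a) follows.

\emph{Step 3: the energy inequality.} Let $X=T^{-2}e^{2T}\int_0^{T+1}\!\int\phi u^2$, which is bounded by \eqref{eq:u}. We claim that
\begin{equation}\label{eq:cacc}
\int_0^{2T}\!\!\int\phi D+\int_0^T\!\!\int\phi e^{-2t}d\mu\lesssim e^{-2T}\big(X^{1/2}+Q^{1/2}+o(1)\big).
\end{equation}
Apply \eqref{eq:product} to $k-\bar k$ and $p-\bar p$, and use $k\mu=0$. With $W(t)=-\int\phi uv(t)$, we get for a.e.\ $t_1\in[T,T+1]$
\[
\int_0^{t_1}\!\!\int\phi\,(D+\bar k\mu)+W(t_1)=W(0+)+\int_0^{t_1}\!\!\int\big[(\phi''u+2\phi'u_x-\phi F)v-\phi Gu\big].
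\]
By (R2) and \eqref{eq:crude} for $\phi^{1/2}$, we have $W(0+)=o(e^{-2T})$. In the integral on the right, use $|v|\lesssim D^{1/2}+e^tD$. The terms containing $e^tD$ are $o(1)\iint\phi\varpi^ND=o(e^{-2T})$, by \eqref{eq:point}, \eqref{eq:ref} and $|\phi'|+|\phi''|\lesssim\phi/T$. The other terms are bounded by the right side of \eqref{eq:cacc}, by the Cauchy--Schwarz inequality, \eqref{eq:energy} and \eqref{eq:u}.

It remains to estimate $W(t_1)$. By \eqref{eq:ref}, \eqref{eq:crude} and \eqref{eq:point}, it differs from the left side of \eqref{eq:tail} by $o(e^{-2T})$. Here $\lambda$ is of order $T^{-2}$, so the error term in \eqref{eq:tail} is $O(e^{-2T}/T)$. Also $D\lesssim e^{-2t}(\Phi(p/w)+|\bar p-w|^2)$. Hence $\int_{t_1}^{2T}\!\int\phi D\lesssim W(t_1)+o(e^{-2T})$, and \eqref{eq:cacc} follows.

\emph{Step 4: the equations.} Weak compactness follows from Step 2 and (R3). In the new variables, \eqref{eq:uv} reads
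\[
a^\ep_s=2ia^\ep_y+T^{-1}a^\ep_{yy}+b^\ep+F^\ep,\qquad v^\ep_s=-2iv^\ep_y-T^{-1}v^\ep_{yy}+G^\ep-\mu^\ep,
\]
where $\mu^\ep$ is the rescaled multiplier term. On $\{s\le1-\nu\}$ its mass, weighted by $\phi$, is $\lesssim e^T\int_0^{(1-\nu)T}\!\int\phi e^{-t}d\mu$. By \eqref{eq:cacc} this is $O(e^{-\nu T})$. On the same set, $Te^{T+t}D$ tends to zero in $L^1(\phi\,ds\,dy)$, while $Te^TD^{1/2}$ is bounded in $L^2(\phi\,ds\,dy)$. So \eqref{eq:elem} gives $v^\ep-b^\ep\to0$ in weighted $L^1$ there, and both equations pass to the limit. The bound on $\|b\|_y$ follows from \eqref{eq:elem}, the definition of $\cT$ and weak lower semicontinuity.

\emph{Step 5: the boundary conditions.} For $\zeta\in C_c^\infty(\RR)$, the functions $s\mapsto\int a^\ep\zeta\,dy$ are bounded in $H^1(0,1+L/T)$. Thus (R2) gives $a|_{s=0}=0$.

Now fix $R$ and consider times $t\in[T+L-1,T+L]$. By \eqref{eq:star} and \eqref{eq:crude}, for a.e.\ such $t$ the integral of $k(t)$ over $\{|x|\le RT,\ p\ge\bar p/2\}$ is at most $C_RTe^{-2t}$, with $C_R$ independent of $L$. On $\{|x|\le RT,\ p<\bar p/2\}$ we have $k\lesssim e^{-2t}\lesssim D$. So the space-time integral of $k$ over that set is $O(e^{-2T})$, with a constant depending on $L$. Hence, for some such $t$,
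\[
\int_{-R}^R|a^\ep(t/T,y)|\,dy\le\frac{e^{T+t}}T\int_{-RT}^{RT}(k+\bar k)(t)\,dx\le C_R'e^{-L}+o(1).
\]
Since $t/T\to1$, equicontinuity gives $|\int a(1,y)\zeta\,dy|\le C'_Re^{-L}\sup|\zeta|$ for $\zeta$ supported in $[-R,R]$. As $L$ is arbitrary, $a|_{s=1}=0$.

\emph{Step 6: part (c).} Suppose that $a=0$. For a real $\zeta\in C_c^\infty((0,1)\times\RR)$, let $z=\zeta(t/T,x/T)e^Tu$. By Step 2, $\|(\partial_t-H)z\|_{L^2(\RR^2)}\lesssim1$. Let $\tilde z(\xi_0,\xi)$ be the space-time Fourier transform of $z$. The region $|\xi_0|+|h(\xi)|>R/T$ contributes $O(T^2/R^2)$ to $\|\tilde z\|_2^2$.

The complement of this region lies within $O(R/T)$ of the points $(0,\pm1)$. The functions $T^{-2}\tilde z(\xi_0/T,\pm1+\xi/T)$ are bounded. They tend to zero pointwise, because $a^\ep\rightharpoonup0$ and $u$ is real. So the complement contributes $o(T^2)$. Letting $R\to\infty$, we find that $a^\ep\to0$ strongly in $L^2_{loc}((0,1)\times\RR)$.

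The first bound in \eqref{eq:u}, also used with a smaller $B$, controls the regions near $s=0$, near $s=1$ and at large $|y|$. Hence $X\to0$, and \eqref{eq:cacc} gives $E(x_0,T)=o(e^{-2T})$. But $T=\cT(x_0)<S/2$ implies $E(x_0,T)=e^{-2T}$, a contradiction.
\end{proof}

\begin{lem}\label{lem:liouville}
Let $a,b,F_\infty,G_\infty\in L^2((0,1)\times\RR,e^{-B|y|})$ satisfy \eqref{eq:limit}.
\begin{enumerate}
\item[(a)] If $F_\infty=G_\infty=0$, then, with finite sums over non-zero integers $j$,
\begin{equation}\label{eq:modes}
a=\sum_ja_je^{-j\pi y/2}\sin(j\pi s),\qquad b=\sum_jj\pi a_je^{-j\pi(y-2is)/2}.
\end{equation}
\item[(b)] If $e^{\pi y/2}(|b|+|F_\infty|+|G_\infty|)$ is integrable, then
\[
\int_0^1\!\!\int e^{\pi y/2}\big(\pi e^{i\pi s}F_\infty-\sin(\pi s)\,G_\infty\big)\,dy\,ds=0 .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $a_{ss}+4a_{yy}=0$ with Dirichlet conditions. So the $j$-th sine coefficient of $a$ is a combination of $e^{\pm j\pi y/2}$. The integrability assumption excludes large $j$. The formula for $b$ is $b=a_s-2ia_y$.

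(b) Test the first equation with $\exp(\pi z/2-\nu z^2)$, where $z=y+2is$. The terms containing $a$ cancel. Letting $\nu\to0$ gives $\iint(b+F_\infty)e^{\pi y/2+i\pi s}=0$. By the second equation, $\beta(s)=\int be^{\pi y/2}dy$ satisfies $\beta'=i\pi\beta+\int G_\infty e^{\pi y/2}dy$. Hence
\[
(\beta\sin\pi s)'=\pi e^{i\pi s}\beta+\sin(\pi s)\int G_\infty e^{\pi y/2}dy .
\]
Integrate over $(0,1)$ and combine the two identities.
\end{proof}

We find regular sequences by lowering a barrier until it lies below $\cT^2$. A \emph{barrier} is a continuous function $\Theta\ge0$ on $\RR$, depending on $\ep$, with the following properties. It is positive exactly on an interval of length less than $1/\ep$. On that interval it has at most three affine pieces, with slopes in $[-2\pi,2\pi]$. On the same interval $u(0,\cdot)=0$, and $K_0-\kappa\to0$ uniformly. Define
\[
\mathcal M=\max(\Theta-\cT^2)_+,\qquad g=\sqrt{(\Theta-\mathcal M)_+}\le\cT,\qquad\cQ=\int_0^S\!\!\int_{\{g>0\}}e^{2g}\big(F^2+(1+g)^2G^2\big).
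\]
Given points $x_0$ with $T=g(x_0)+O(1)\to\infty$, the functions $(\Theta(x_0+Ty)-\Theta(x_0))/T$ converge along a subsequence to a piecewise affine $\Theta_\infty(y)$. Let $\vs_\pm$ be its slopes at $\pm\infty$. The ends of the support of $\Theta$ are at distance $\gtrsim T^2$ from $x_0$, so they do not appear in $\Theta_\infty$.

\begin{lem}\label{lem:barrier}
Let $\Theta$ be a barrier with $\cQ$ bounded.
\begin{enumerate}
\item[(a)] If $T=g(x_0)+O(1)\to\infty$, then $(x_0,T)$ is regular and $\|b\|_y\lesssim e^{-\Theta_\infty(y)/2}$. If $\cQ\to0$, the sequence is free.
\item[(b)] Suppose that $\mathcal M>0$ and $\cQ\to0$. Let $x_0$ maximize $\Theta-\cT^2$, and let $T=\cT(x_0)=g(x_0)$. Then $T\to\infty$, and $a$ is a non-zero sum \eqref{eq:modes} in which only indices with $\vs_+\le j\pi\le\vs_-$ occur.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $g=O(\ep^{-1/2})$ and $|g(x)-g(x_0)|\le2\pi|x-x_0|/g(x_0)$. This gives (R1). It also shows that $g>0$ for $|x-x_0|<g(x_0)^2/(2\pi)$, which gives (R2). For large $B_0$,
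\[
e^{2T}\varpi^{-B_0}\lesssim e^{2g},\qquad T^2e^{2T}\varpi^{-B_0}\lesssim(1+g)^2e^{2g}.
\]
So $\{g>0\}$ contributes $O(\cQ)$ to $Q$. The set $\{g=0\}$ is at distance $\gtrsim T^2$ from $x_0$, and it contributes $o(1)$ by \eqref{eq:ref}. Finally $g(x_0+Ty)-g(x_0)\to\Theta_\infty(y)/2$, and Proposition \ref{prop:blow}(b) bounds $b$.

(b) By \eqref{eq:local} and \eqref{eq:ref}, $E(x_0,L)\to0$ for each $L$. Hence $T\to\infty$. By Proposition \ref{prop:blow}(c) and Lemma \ref{lem:liouville}(a), $a$ is a non-zero sum \eqref{eq:modes}. Its smallest index dominates $b$ as $y\to+\infty$, and its largest as $y\to-\infty$. Now use the bound in (a).
\end{proof}

\subsection{The case of an analytic arc}

Let $I_0\ne S^1$ be a closed arc, identified with an interval of $\RR$. Suppose that $\kappa$ is analytic near $I_0$.

\begin{lem}\label{lem:analytic}
There is a reference path, depending on $\kappa$ and $I_0$ but not on $K_0$, such that $\bar k(0)=\kappa$ and
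\[
|F|+|G|\lesssim\exp(-c_1\ep^{-2/3})\quad\text{on }[0,S]\times\ep^{-1}I_0,\qquad\text{for some }c_1>0 .
\]
\end{lem}

\begin{proof}
Put $\vartheta=\ep^{2/3}$ and $z=\vartheta t$. For $\bar k=e^{-2t}Y(z,\theta)$ and $\bar p=Z(z,\theta)$, the equations $F=G=0$ read
\[
Y=nZ^{-\alpha}+\mathcal RY,\qquad Z_z=-\vartheta^2Z_{\theta\theta},\qquad\text{where }\mathcal RY=\tfrac12(\vartheta Y_z-\vartheta^3Y_{\theta\theta}).
\]
Starting from $Y_0=\kappa$ and $Z_0=w$, define
\[
Z_{j+1}=\Big(\frac n{\kappa-(\mathcal RY_j)|_{z=0}}\Big)^\gamma-\vartheta^2\int_0^z\partial_\theta^2Z_j,\qquad Y_{j+1}=nZ_{j+1}^{-\alpha}+\mathcal RY_j .
\]
Then $Y_j|_{z=0}=\kappa$ for all $j$. Fix $r>0$ so small that $n$, $\kappa$ and $w$ are holomorphic and non-zero, with small arguments, on the complex $3r$-neighborhood of $I_0$. Let $j_*=\lfloor c_2/\vartheta\rfloor$ and $r_j=r(2-j/j_*)$. Let $\Delta_j$ be the supremum of $|Y_j-Y_{j-1}|+|Z_j-Z_{j-1}|$ over the complex domain $\{|z|<r_j,\ \dist(\theta,I_0)<r_j\}$.

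Direct inspection gives $\Delta_1\lesssim\vartheta^2$. Suppose that $Z_j-w$ and $\mathcal RY_j$ have so far remained in a fixed small disc. Then Cauchy's estimates give
\[
\Delta_{j+1}+\sup|\mathcal R(Y_j-Y_{j-1})|\le C_1(\vartheta j_*+\vartheta^2j_*^2)\,\Delta_j,
\]
where the supremum is over the domain of index $j+1$ and $C_1$ does not depend on $c_2$. Choose $c_2$ so that the factor is at most $1/2$. By induction, $Y_j-\kappa$, $Z_j-w$ and $\mathcal RY_j$ are $O(\vartheta^2)$, and $\Delta_j\lesssim2^{-j}\vartheta^2$ for $j\le j_*$.

For $j=j_*$, the residuals of the two equations are $\mathcal R(Y_{j-1}-Y_j)$ and $\vartheta^2\partial_\theta^2(Z_j-Z_{j-1})$. They are $O(2^{-j_*})$ for $|z|\le r/2$ and $\theta\in I_0$. Take $S=r/(2\vartheta)$, and glue $(Y_{j_*},Z_{j_*})$ to $(\kappa,w)$ with a fixed cutoff in $\theta$ that equals $1$ near $I_0$. The supremum in \eqref{eq:ref} is then $O(\vartheta)$.
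\end{proof}

\begin{prop}\label{prop:arc}
Suppose that $K_0=\kappa$ on $I_0$, and let $(\bar k,\bar p)$ be given by Lemma \ref{lem:analytic}. Let $I\subset I_0$ be a closed arc with $d=\dist(I,\partial I_0)>0$, and let $0<\vs<\pi$. Then, for small $\ep$, $k>0$ on $[0,\sqrt{\vs d/\ep}\,]\times\ep^{-1}I$. Moreover, for each fixed $t\ge0$,
\[
\sup_{\ep^{-1}I}|p-\bar p|(t,\cdot)\lesssim\exp(-\sqrt{\vs d/\ep}\,).
\]
\end{prop}

\begin{proof}
Take $\vs_1\in(\vs,\pi)$ and $\Theta(x)=\vs_1\dist(x,\RR\setminus\ep^{-1}I_0)$. Since $g=O(\ep^{-1/2})$, we have $\cQ\to0$. If $\mathcal M>0$ along a sequence, Lemma \ref{lem:barrier}(b) gives an integer $j\ne0$ with $|j|\pi\le\vs_1$, which is impossible. So $\mathcal M=0$ for small $\ep$.

Hence any sequence with $x_0\in\ep^{-1}I$ and $T=g(x_0)\ge\sqrt{\vs_1d/\ep}$ is regular, and Proposition \ref{prop:blow}(a) gives the first assertion. On $[t,t+1]\times[x_0-1,x_0+1]$ we then have $(\partial_t+\partial_x^2)(p-\bar p)=e^tG$. By \eqref{eq:elem} and $E(x_0,T)\le e^{-2T}$, the $L^1$ norm of $p-\bar p$ on this set is $O(e^{-T})$. The interior estimate for the heat equation concludes the proof.
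\end{proof}

\subsection{The case of a kink}

Let $K_0$ be piecewise analytic, with set of kinks $\Sigma$. Suppose that $0$ is a kink of order $m$ and that $(0,\theta_*)$ is a component of $S^1\setminus\Sigma$. Fix $\theta_+\in(0,\theta_*)$ and a small $\theta_->0$, and put $I_0=[-\theta_-,\theta_+]$. Let $\kappa$ agree near $I_0$ with the analytic continuation of $K_0|_{(0,\theta_*)}$. Denote by $(\bar k_0,\bar p_0)$ the path of Lemma \ref{lem:analytic}. Define $T_0>1$ by
\[
T_0e^{-T_0}=\ep^m,\qquad\text{so that }T_0\sim m\log(1/\ep).
\]
We correct $(\bar k_0,\bar p_0)$ by the linear response to the kink.

Let $\psi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Set $u_0(x)=\psi(x/T_0^2)(K_0-\kappa)(\ep x)$, which is supported in $[-2T_0^2,0]$. On that interval $|u_0^{(j)}|\lesssim\ep^mT_0^{2(m-j)}$ for each $j$. At $0^-$ the derivatives of order less than $m$ vanish, the $m$-th equals $\beta_0\ep^m$ with $\beta_0\ne0$, and the next one is $O(\ep^{m+1})$. Integrating by parts, twice and $m+2$ times respectively, we obtain
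\begin{align}
|\hat u_0(\xi)|&\lesssim\ep^mT_0^N(1+|\xi|)^{-2}e^{2T_0^2(\Im\xi)_-}&&\text{for }|\Im\xi|\le1,\label{eq:ft1}\\
\ep^{-m}\hat u_0(\xi)&=-\beta_0(i\xi)^{-m-1}+o(1)&&\text{uniformly for }\Im\xi\ge0,\ |\xi|\ge\tfrac12 .\label{eq:ft2}
\end{align}
Using the multipliers with $T=T_0$, define for $0\le t\le T_0/2$
\[
\hat U(t)=(M_t^++M_t^-)\hat u_0,\qquad\hat V(t)=-2hM_t^+\hat u_0 .
\]
Then $U_t=HU+V$, $V_t=-HV$ and $U(0)=u_0$. Fix any $\beta\ge0$. Shifting the contour in the inversion formula, and using \eqref{eq:mult} and \eqref{eq:ft1}, gives
\begin{equation}\label{eq:UV1}
|U|+|V|\lesssim\ep^mT_0^N\min\big\{1,\ e^{-\beta x/T_0},\ e^{(x+2T_0^2)/T_0}\big\}.
\end{equation}
For $T_0/4\le t\le T_0/2$ we also apply Plancherel's theorem on the line $\Im\xi=\beta/T_0$. We use \eqref{eq:mult}, together with \eqref{eq:ft2} for $|\xi|\ge1/2$ and \eqref{eq:ft1} for $|\xi|<1/2$. The result is
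\begin{equation}\label{eq:UV2}
\int e^{2\beta x/T_0}(U^2+T_0^2V^2)\,dx\lesssim\ep^{2m}/T_0=T_0e^{-2T_0}.
\end{equation}

Let $\omega$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$. Let $\ell_0=2\alpha\kappa(0)/w(0)$, and let $U^{\rm per},V^{\rm per}$ be the periodizations. Define
\[
\bar k=\bar k_0+e^{-t}\omega(t/T_0)\,U^{\rm per},\qquad\bar p=\bar p_0+e^t\omega(t/T_0)\,V^{\rm per}/\ell_0 .
\]
By \eqref{eq:UV1}, $e^t(|U^{\rm per}|+|V^{\rm per}|)=O(\ep^{1/3})$ for $t\le T_0/2$. So $(\bar k,\bar p)$ is a reference path, and we use it for the rest of this subsection. On $[-T_0^2,\theta_+/\ep]$ it satisfies $\bar k(0)=K_0$ and
\begin{equation}\label{eq:res}
\Big|F+\frac{\omega'U}{T_0}\Big|+\Big|G+\frac{\omega'V}{\ell_0T_0}\Big|\lesssim\ep^{m+1/4}e^{-\beta x_+/T_0}\mathbf 1_{t\le T_0/2}+\exp(-c_1\ep^{-2/3}).
\end{equation}
Indeed, expanding $\bar p^{-\alpha}$ to first order cancels the term $\omega V$ in $F$, with an error $O(|V|(e^t|V|+\ep|x|+\ep^{4/3}))$. The residuals of $(\bar k_0,\bar p_0)$ and the other periodic copies of $U$ and $V$ are absorbed in the last term.

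\begin{prop}\label{prop:kink}
\begin{enumerate}
\item[(a)] For each $\nu>0$ and small $\ep$, $k>0$ on $[0,(1-\nu)T_0]\times[0,\theta_+/(3\ep)]$.
\item[(b)] Let $1\le\vs<\pi<\vs'<2\pi$. Let $x_1=x_1(\ep)$ satisfy $x_1\gtrsim T_0^2$ and $\limsup\ep x_1(1+\vs'/\vs)<\theta_+$. Then every sequence $\ep\to0$ has a subsequence, and numbers $T\to\infty$ with $T^2\le T_0^2+\vs'x_1$, such that the following holds. The function $k$ has a zero with $t\le T+2\log T$ and $|x-x_1|\le2T^{7/4}$. Moreover, for each fixed $t\ge0$,
\[
\sup_{|x-x_1|\le2T^{7/4}}|p-\bar p|(t,x)\gtrsim e^{-T}/T .
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $\Theta$ rise from zero with slope $\vs$ to $\Theta(0)=T_0^2$, continue with slope $\vs'$ up to $x_1$, and return to zero with slope $-\vs$. For part (a), take instead $\vs=\vs'=1$ and $x_1=\theta_+/(3\ep)$. In both cases the support lies in $[-T_0^2,\theta_+/\ep]$, so $\Theta$ is a barrier. On $\{g>0\}$, concavity of the square root gives $g\le T_0+(2\pi x_+-\mathcal M)/(2T_0)$. Hence \eqref{eq:UV2} and \eqref{eq:res} imply
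\begin{equation}\label{eq:Q}
\cQ\lesssim e^{-\mathcal M/T_0}+o(1).
\end{equation}

\emph{Step 1: part (a).} If $\mathcal M/T_0\to\infty$ along a subsequence, then $\cQ\to0$, and Lemma \ref{lem:barrier}(b) gives $j\ne0$ with $|j|\pi\le1$. So $\mathcal M=O(T_0)$, and $g\ge T_0-O(1)$ on $[0,x_1]$. Now apply Lemma \ref{lem:barrier}(a) and Proposition \ref{prop:blow}(a) at arbitrary points of this interval.

\emph{Step 2: in part (b), $\mathcal M/T_0\to\infty$.} Otherwise $g(0)=T_0+O(1)$ along a subsequence, and $(0,T_0)$ is regular. Its limit satisfies $\|b\|_y\lesssim e^{-\vs y/2}$ for $y<0$ and $\|b\|_y\lesssim e^{-\vs'y/2}$ for $y>0$. So $e^{\pi y/2}b$ is integrable.

By \eqref{eq:res}, $F_\infty$ and $G_\infty$ are the weak limits of $-\omega'(s)e^{T_0-ix}U$ and $-\omega'(s)T_0e^{T_0-ix}V$. By \eqref{eq:UV2}, these functions are bounded in $L^2(e^{2\beta y}ds\,dy)$ for every $\beta\ge0$. So their integrals against $e^{\pi y/2}$ pass to the limit. These integrals are Fourier transforms at $\xi_*=1+i\pi/(2T_0)$. We have $T_0h(\xi_*)\to-i\pi$, and $\Gamma:=\lim\ep^{-m}\hat u_0(\xi_*)$ is non-zero by \eqref{eq:ft2}. Since $e^{T_0}/T_0=\ep^{-m}$, we find
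\begin{align*}
\int e^{\pi y/2}F_\infty\,dy&=-\omega'(s)\,\Gamma\,\big(\chi(-i\pi)e^{i\pi s}+\chi(i\pi)e^{-i\pi s}\big),\\
\int e^{\pi y/2}G_\infty\,dy&=-\omega'(s)\,\Gamma\cdot2\pi i\,\chi(-i\pi)e^{i\pi s}.
\end{align*}
Now $e^{2i\pi s}-2i\sin(\pi s)e^{i\pi s}=1$ and $\chi(-i\pi)+\chi(i\pi)=1$. So the integral in Lemma \ref{lem:liouville}(b) equals $-\pi\Gamma\int_0^1\omega'=\pi\Gamma\ne0$. This is a contradiction.

\emph{Step 3: the touching point.} By Step 2 and \eqref{eq:Q}, Lemma \ref{lem:barrier}(b) applies. Let $(x_0,T)$ be the free sequence that it provides, so that $T^2\le\max\Theta=T_0^2+\vs'x_1$. Since $x_1/T\to\infty$, the pair $(\vs_-,\vs_+)$ is one of
\[
(\vs,\vs),\quad(\vs,\vs'),\quad(\vs',\vs'),\quad(\vs',-\vs),\quad(-\vs,-\vs).
\]
Only the fourth admits an integer $j\ne0$ with $\vs_+\le j\pi\le\vs_-$, and then $j=1$. Hence $x_0=x_1+O(T)$ and $b=\pi a_1e^{-\pi(y-2is)/2}$ with $a_1\ne0$.

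\emph{Step 4: depletion.} Translate so that $x_0=0$, and consider the solution of the heat equation
\[
\zeta(t,x)=e^{-ix-t}\Big(1+\frac{4t}{T^2}\Big)^{-1/2}\exp\Big(-\frac{(x-2it)^2}{T^2+4t}\Big).
\]
For $t\le2T$ it satisfies $|\zeta|+|\zeta_x|\lesssim e^{-t-x^2/(2T^2)}$. Put
\[
\mathcal I(t)=\int\psi(2x/T^{7/4})\,\zeta\,(p-\bar p)\,dx .
\]
By \eqref{eq:crude}, $|\mathcal I(t)|\lesssim Te^{-t}$.

Let $t_*$ be the minimum of $2T$ and the first time at which $k$ vanishes in $\{|x|\le T^{7/4}\}$. By Proposition \ref{prop:blow}(a), $t_*>T/2$. On $[0,t_*)$ the measure $\mu$ does not contribute to $\mathcal I'$. The derivatives of the cutoff contribute $O(T^Ne^{-T^{3/2}/8})$, by \eqref{eq:crude}. The total contribution of $G$ is $\lesssim\iint e^{-x^2/(2T^2)}|G|\lesssim Q^{1/2}e^{-T}$. So $\mathcal I$ varies by $o(e^{-T})$ on $[0,t_*)$. On the other hand, Proposition \ref{prop:blow}(b) gives
\[
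2\ell e^T\int_0^{1/2}\mathcal I(Ts)\,ds\longrightarrow2\int_0^{1/2}\!\!\int b\,e^{-(y-2is)^2}dy\,ds=\pi a_1\int e^{-\pi y/2-y^2}dy\ne0 .
\]
Thus $|\mathcal I|\gtrsim e^{-T}$ on $[0,t_*)$. Comparison with $|\mathcal I(t)|\lesssim Te^{-t}$ shows that $t_*\le T+\log T+O(1)$. For fixed $t$ we have $|\mathcal I(t)|\lesssim T\sup_{|x|\le T^{7/4}}|p-\bar p|$, which gives the last assertion.
\end{proof}

\subsection{Depletion times and the range of the optimal policy}

For a closed set $I\subseteq S^1$, define in the original variables
\[
\tau_\sigma(I)=\inf\{t\ge0\,|\,K_\sigma(t,\theta)=0\text{ for some }\theta\in I\}.
\]

\begin{thm}\label{thm:time}
Assume $(\mathbf H)$. Let $K_0$ be piecewise analytic with a non-empty set $\Sigma$ of kinks, and let $m$ be the smallest order of a kink. Then, for every closed arc $I$,
\[
\lim_{\sigma\to0}\sigma^{1/4}\tau_\sigma(I)=\Big(\frac8{\delta^3}\Big)^{1/4}\sqrt{\pi\dist(I,\Sigma)},\qquad\text{and}\qquad\lim_{\sigma\to0}\frac{\tau_\sigma(S^1)}{\log(1/\sigma)}=\frac m\delta .
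\]
\end{thm}

\begin{proof}
Let $d=\dist(I,\Sigma)$, and let $\tau(I)=\frac\delta2\tau_\sigma(I)$ be the rescaled time. Since $\ep=\sqrt{2\sigma/\delta}$, we must show that $\ep\,\tau(I)^2\to\pi d$ and $\tau(S^1)\sim m\log(1/\ep)$.

If $d>0$, apply Proposition \ref{prop:arc} to arcs $I_0$ that exhaust the open $d$-neighborhood of $I$, and let $\vs\to\pi$. This gives $\liminf\ep\,\tau(I)^2\ge\pi d$, which is trivial if $d=0$.

For the converse, choose $\theta_1$ in the interior of $I$ that is neither a kink nor the midpoint of a component of $S^1\setminus\Sigma$. We can take $d_1=\dist(\theta_1,\Sigma)$ arbitrarily close to $d$. After a rotation, and possibly a reflection, we are in the setting of the previous subsection with $\theta_1=d_1$ and $2d_1<\theta_+<\theta_*$. If $\vs$ and $\vs'$ are close to $\pi$, Proposition \ref{prop:kink}(b) applies with $x_1=d_1/\ep$. Since $\ep T^{7/4}\to0$, the zero that it provides lies in $\ep^{-1}I$. So $\limsup\ep\,\tau(I)^2\le\vs'd_1$, and the first limit follows.

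Now apply Proposition \ref{prop:kink}(a) on both sides of each kink, and the first limit on the remaining arcs. This gives $\tau(S^1)\ge(1-o(1))\,m\log(1/\ep)$. At a kink of order $m$, Proposition \ref{prop:kink}(b) with $x_1=\nu T_0^2$ gives $\limsup\tau(S^1)/T_0\le\sqrt{1+2\pi\nu}$. Let $\nu\to0$.
\end{proof}

\begin{thm}\label{thm:range}
Assume $(\mathbf H)$. Let $K_0$ and $\widetilde K_0$ coincide and be analytic on an open arc $\mathcal O\ne S^1$, and let $C_\sigma$ and $\widetilde C_\sigma$ be their optimal consumptions. Let $I\subset\mathcal O$ be a closed arc, $d=\dist(I,\partial\mathcal O)$, and $t\ge0$. Then
\[
\limsup_{\sigma\to0}\ \sigma^{1/4}\log\sup_{\theta\in I}\big|C_\sigma(t,\theta)-\widetilde C_\sigma(t,\theta)\big|\le-\Big(\frac\delta2\Big)^{1/4}\sqrt{\pi d}.
\]
Suppose in addition that $\widetilde K_0$ is analytic on $S^1$, that $K_0$ is piecewise analytic, and that both ends of $\mathcal O$ are kinks of $K_0$. Then the limit exists and equality holds.
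\end{thm}

\begin{proof}
By Proposition \ref{prop:autarky}, at a fixed time $|C_\sigma-\widetilde C_\sigma|$ is comparable to the difference $|p-\tilde p|$ of the prices. For a closed arc $I_0\subset\mathcal O$, Proposition \ref{prop:arc} compares $p$ and $\tilde p$ with the same function $\bar p$. Letting $I_0$ exhaust $\mathcal O$ and $\vs\to\pi$ gives the upper bound.

For the lower bound, choose $\theta_1=d_1$ and $\theta_\pm$ as in the previous proof, and take $\kappa=\widetilde K_0$. Fix $d_2$ with $d_1<d_2<\min(d_1+\theta_-,\theta_+-d_1)$. Take $\vs$ and $\vs'$ so close to $\pi$ that $\vs d_2>\vs'd_1$ and Proposition \ref{prop:kink}(b) applies with $x_1=d_1/\ep$. On a small arc around $\theta_1$, Proposition \ref{prop:arc} and \eqref{eq:UV1} give
\[
|\tilde p-\bar p_0|+|\bar p-\bar p_0|\lesssim\exp(-\sqrt{\vs d_2/\ep}\,).
\]
On the same arc, Proposition \ref{prop:kink}(b) gives $\sup|p-\bar p|\ge\exp(-(1+o(1))\sqrt{\vs'd_1/\ep}\,)$. This bound therefore holds for $\sup|p-\tilde p|$ as well. Let $\vs'\to\pi$ and $d_1\to d$.
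\end{proof}

\begin{rem}
Let $\eta$ be constant. For $\widetilde K_0\equiv1$ the optimal capital is $e^{(A-\delta)t}$, which never vanishes. Now add capital in one region, taking $K_0(\theta)=1+\nu\,(r-|\theta|)_+$ on $[-\frac12,\frac12]$, with $\nu>0$ and $0<r<1/2$. Both theorems apply, however small $\nu$ and $r$ are. For small $\sigma$, this gift leads the planner to exhaust capital somewhere in any prescribed arc, including arcs on the opposite side of the circle.
\end{rem}

\section{Conclusions}\label{sec:conclusions}

Under $(\mathbf H)$ and for small diffusion, the solution of \eqref{eq:P} is close to autarky on bounded time intervals. Across an arc of analyticity, the influence of distant capital decays like the exponential of minus a square root. For piecewise analytic data, this very small influence determines when capital runs out. The depletion time in Theorem \ref{thm:time} is $2/\delta$ times the exponent in Theorem \ref{thm:range}.

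Our results are asymptotic in $\sigma$, and they do not describe the optimal path behind the front. They also exclude data that vanish on an interval, because the price bound \eqref{eq:crude} uses $\min K_0>0$.

The most natural extension is to heterogeneous technology. For analytic $A(\theta)$, let $\delta(\theta)>0$ be the local propensity to consume. The heuristic of Section \ref{sec:front} then suggests the depletion time $\frac2{\delta(\theta)}\sqrt{\pi d_\sigma(\theta,\Sigma)}$, where $d_\sigma$ is the distance for the metric $\sqrt{\delta(\theta)/(2\sigma)}\,|d\theta|$. We have not proved this. In higher dimensions the neutral frequencies form a sphere rather than two points, and the limit problem \eqref{eq:limit} would have to be replaced.

\end{document}
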